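# When Do Overparameterized ReLU Networks Stay Linear? Averaged Neural Isometry and the Exact Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer ReLU network with a skip connection can fit linear labels with the skip connection alone, or with many neurons. Wang, Hua, Candès and Pilanci studied when weight decay selects the first option, and placed the transition for isotropic Gaussian data at $n=2d$ samples. We determine how far this can be improved. For Gaussian data with any covariance $\Sigma$ of diverging effective rank, a planted unit vector $w$ is recovered exactly above
$$n_*=d+\tfrac13\operatorname{tr}(\Sigma)\,w^T\Sigma^{-1}w$$
samples. Our main result is a matching lower bound in the proportional regime, whenever the spectrum has a growing number of outlying eigenvalues. Below $n_*$, every minimum norm interpolant of large width has test error bounded away from zero. The sharp threshold is $4d/3$ for a low-rank perturbation of the identity. For eigenvalues decaying as $j^{-a}$ with $0<a<1$ and an evenly spread $w$, it is $d+d/(3(1-a^2))$. Outliers cannot be dispensed with: for exactly isotropic data, the transition takes place strictly between $d$ and $4d/3$. We also find the critical weight decay under small label noise.

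## I. Introduction

Least squares identifies a noiseless linear model from $d$ samples. A wide ReLU network with a skip connection contains the same model, but it can also memorize the labels. How many extra samples does weight decay need in order to prefer the linear explanation?

Wang, Hua, Candès and Pilanci [1] posed this question and approached it through a group Lasso relaxation. Their Neural Isometry Condition is one inequality for each of exponentially many activation patterns. They report a phase transition at $n=2d$. We analyze the training problem itself, without relaxation, and find a different transition. It is governed by a single scalar, the size of the isometry quantity at a *typical* pattern.

There are two reasons for this. Sign symmetry and contraction show that no ReLU neuron can do better than a typical gated neuron. Conversely, directions of large variance let ReLU neurons implement typical gates at negligible cost. The two bounds have the same constant. Table I summarizes the consequences.

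**Table I.** Summary of results, up to factors $1+o(1)$. Here $c>0$ is an absolute constant. Theorems 2–4 assume the proportional regime of Definition 2.

| Gaussian data | Success | Failure | Result |
|---|---|---|---|
| any $\Sigma$ of diverging effective rank | $n>n_*$ | – | Thm. 1 |
| spectrum with outliers | $n>n_*$ | $n<n_*$ | Thm. 2 |
| identity plus outliers | $n>4d/3$ | $n<4d/3$ | Cor. 1 |
| power law $j^{-a}$ | $\frac nd>1+\frac1{3(1-a^2)}$ | $\frac nd<1+\frac1{3(1-a^2)}$ | Cor. 1 |
| identity | $n>(4/3-c)d$ | $n<(1+c)d$ | Thm. 3 |
| outliers, small noise | $\beta>\beta_*$ | $\beta<\beta_*$ | Thm. 4 |
| whitened, all $w$ at once | $n>2d$ | $n<2d$ | Prop. 3 |

### A. Related works

The closest work is [1], which builds on the convex reformulation of [2]. Remark 1 compares our statements with theirs. Dual certificates for ReLU networks also appear in [3], [4]. Examples in which a planted neuron is not the minimum norm interpolant are given in [5]. Sharp recovery thresholds are known for quadratic activations, where weight decay becomes a nuclear norm [6]. We know of no earlier matching bounds for the ReLU problem considered here.

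Several ingredients of our proofs are known. Contraction [7] is the standard tool for bounding the Rademacher complexity of norm-constrained networks [8]. Gated neurons are written as differences of ReLU neurons in [9], [10], and [9] memorizes labels using label-weighted sums of inputs. The covariance perturbation in Lemma 2 comes from ellipsoid fitting [11]. Our contribution is to show that these constructions can match the contraction bound exactly, against every dual certificate.

### B. Notation

The matrix $X\in\mathbb R^{n\times d}$, with $n\ge d$, has independent rows $x_i\sim\mathcal N(0,\Sigma)$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_d>0$, and $\tau=\operatorname{tr}\Sigma$. The planted vector $w$ is deterministic, and $\|w\|=1$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $X^\dagger$ is the pseudoinverse, and $X_I$ consists of the rows indexed by $I$. The maps $(\cdot)_+$ and $|\cdot|$ act entrywise. Limits are taken as $d\to\infty$, and limits of random variables are in probability. "W.h.p." means with probability tending to one. Constants $C$ do not depend on $d$.

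### C. Organization

Section II previews the threshold. Section III gives the optimality conditions, and Section IV states the key estimates. Section V contains the phase transitions, and Section VI concludes. The longer proofs are in the appendices.

## II. A preview: where the constant 1/3 comes from

Consider the network
$$f(x)=a_0\,x^Tu_0+\sum_{j=1}^m a_j(x^Tu_j)_+$$
and the minimum norm interpolation problem of [1],
$$V=\min\ \frac12\sum_{j=0}^m\big(a_j^2+\|u_j\|^2\big)\quad\text{s.t.}\quad f(x_i)=x_i^Tw\ \text{ for all } i\le n.\tag{1}$$
We take any width $m\ge n+1$. The success statements hold for smaller widths as well. The planted model shows that $V\le1$.

We say that recovery *succeeds* if every minimizer has $a_0u_0=w$ and $a_ju_j=0$ for all $j\ge1$. It *fails robustly* if, for some constant $c>0$, w.h.p. $V\le1-c$ and every minimizer has test error
$$\mathbb E_{x\sim\mathcal N(0,\Sigma)}\big(f(x)-x^Tw\big)^2\ge c.$$

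Let
$$\lambda=X(X^TX)^{-1}w.$$
The linear Neural Isometry Condition of [1] asks that $\|X^TD_h\lambda\|<1$ for every pattern $D_h=\operatorname{diag}(\mathbb I(Xh\ge0))$ with $h\ne0$. For a fixed $h$, almost surely,
$$2X^TD_h\lambda=w+\sum_i\lambda_i\operatorname{sign}(x_i^Th)\,x_i .$$
Replacing $x_i$ by $-x_i$ preserves the law of $X$ and changes the sign of exactly the $i$th summand. The average of $\|X^TD_h\lambda\|^2$ over all such sign changes is therefore
$$\frac14\Big(1+\sum_i\lambda_i^2\|x_i\|^2\Big)\approx\frac14\Big(1+\frac{\tau\,w^T\Sigma^{-1}w}{n-d}\Big).$$
The right side equals one at $n=n_*$.

This calculation ignores both the worst pattern and the best certificate. The rest of the paper shows that it nevertheless gives the true threshold for spectra with outliers.

## III. Convex formulation and certificates

For $\ell\in\mathbb R^n$, define
$$N(\ell)=\max_{\|u\|\le1}\big|\ell^T(Xu)_+\big|.$$
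For labels $y\in\mathbb R^n$ and $\beta>0$, we also consider the regularized problem
$$\min\ \frac12\sum_i\big(f(x_i)-y_i\big)^2+\frac\beta2\sum_{j=0}^m\big(a_j^2+\|u_j\|^2\big).\tag{2}$$
The following facts are standard.

**Lemma 1.** *Suppose that $X$ has rank $d$.*

*(a) If $N(\lambda)<1$, then recovery succeeds.*

*(b) $V=\max\{\ell^TXw:\ \|X^T\ell\|\le1,\ N(\ell)\le1\}$.*

*(c) Every minimizer of (1) has test error at least $(1-V)^2/(w^T\Sigma^{-1}w)$.*

*(d) Let $\hat w$ minimize $\frac12\|Xv-y\|^2+\beta\|v\|$, and put $\ell=(y-X\hat w)/\beta$. If $N(\ell)<1$, every minimizer of (2) has $a_0u_0=\hat w$ and no nonzero ReLU neuron. If $N(\ell)>1$, no minimizer of (2) is a linear function.*

## IV. Averaged neural isometry

### A. No ReLU neuron beats a typical gate

**Definition 1.** An almost surely nonzero random vector $\ell\in\mathbb R^n$ is *invariant* if $(OX,O\ell)$ has the same law as $(X,\ell)$ for every orthogonal $O\in\mathbb R^{n\times n}$.

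An invariant vector may depend on $X$. In particular, $\lambda$ is invariant.

**Proposition 1.** *Suppose that $\tau/\sigma_1\to\infty$. Let $\ell$ be invariant, with $\|X^T\ell\|\le1$ and $\tau\|\ell\|^2=O_P(1)$. Then*
$$2N(\ell)\le\sqrt{1+\tau\|\ell\|^2}+o_P(1).$$

### B. Outliers make gates free

Multiplying $\Sigma$ by a positive scalar does not change (1), so we may normalize its trace.

**Definition 2.** We are in the *proportional regime* if, for some positive constants $c_0,C_0,\kappa$:

1. $n/d\to\alpha\in(1,\infty)$, $\tau=d$, and $\sigma_d\ge c_0$;
2. $w^T\Sigma w\le C_0$ and $w^T\Sigma^{-1}w\to\kappa$;
3. $\lim_{B\to\infty}\limsup_{d}\frac1d\sum_j\sigma_j\mathbb I(\sigma_j>B)=0$.

The spectrum *has outliers* if $\sigma_k\to\infty$ for every fixed $k$.

Condition 3 says that very large eigenvalues carry a negligible share of the trace. It implies $\tau/\sigma_1\to\infty$. The outliers may grow arbitrarily slowly.

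A lower bound must handle all certificates, including those adapted to the data. We first bound their size.

**Lemma 2.** *For every $A\ge1$ there is $\gamma_A>0$ such that, if $d\le n\le Ad$, then w.h.p.*
$$N(\ell)\ge\gamma_A\sqrt{\sigma_d\,d}\;\|\ell\|\qquad\text{for all }\ell\in\mathbb R^n.$$

The next estimate has the sharp constant.

**Proposition 2.** *Assume the proportional regime and a spectrum with outliers. Let $\mu$ be an invariant unit vector, and fix $\theta\in[0,\pi/2]$. Then w.h.p., simultaneously for all $\ell\in\mathbb R^n$,*
$$\cos\theta\;w^TX^T\ell+\sin\theta\;\sqrt d\,\mu^T\ell\le\big(2+o_P(1)\big)N(\ell).$$
*The $o_P(1)$ term does not depend on $\ell$.*

## V. Sharp phase transitions

### A. Noiseless labels

**Theorem 1 (Success).** *Suppose that $\tau/\sigma_1\to\infty$ and that, for some fixed $\delta>0$,*
$$n\ge d+\frac{1+\delta}{3}\,\tau\,w^T\Sigma^{-1}w .$$
*Then recovery succeeds w.h.p.*

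**Theorem 2 (Matching failure).** *Assume the proportional regime and a spectrum with outliers. Put*
$$\alpha_*=1+\kappa/3 .$$
*If $\alpha>\alpha_*$, recovery succeeds w.h.p. If $\alpha<\alpha_*$, recovery fails robustly.*

Thus the constant $1/3$ in Theorem 1 is optimal at every value of $\kappa$ allowed by these assumptions.

**Corollary 1.** *Theorem 2 applies to the following covariances, normalized to have trace $d$.*

*(a) Let $\Sigma\propto\operatorname{diag}(k,\dots,k,1,\dots,1)$ with $k$ entries equal to $k$, where $k\to\infty$ and $k^2=o(d)$. Let $w=e_d$. Then $\alpha_*=4/3$.*

*(b) Let $\Sigma\propto\operatorname{diag}(j^{-a})_{j\le d}$ with $0<a<1$, and let $w$ have entries $\pm d^{-1/2}$. Then*
$$\alpha_*=1+\frac1{3(1-a^2)}.$$

*Proof.* Part (a) is immediate, with $\kappa=1$. In part (b), $\sigma_j=(1-a+o(1))(d/j)^a$ uniformly in $j$. The spectrum therefore has outliers and is bounded below. Condition 3 holds because $t^{-a}$ is integrable on $(0,1)$. Finally, $w^T\Sigma w=1$ and $\kappa=(1-a)^{-1}\int_0^1t^a\,dt=(1-a^2)^{-1}$. ∎

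The threshold in (b) exceeds $2$ when $a>\sqrt{2/3}$, and it diverges as $a\to1$. Least squares needs $d$ samples throughout.

### B. Spectra without outliers

**Theorem 3.** *Assume the proportional regime.*

*(a) Suppose that $\sigma_1\le B_0$ for a constant $B_0$. There is $\delta>0$, depending only on $B_0$ and $\kappa$, such that recovery succeeds w.h.p. whenever $\alpha>1+\kappa/(3+\delta)$.*

*(b) There is an absolute constant $c>0$ such that, for $\Sigma=I$, recovery fails robustly whenever $\alpha<1+c$.*

For $\alpha$ slightly below $4/3$, recovery thus succeeds with $\Sigma=I$ and fails in Corollary 1(a). Amplifying a vanishing fraction of the features, none of which affects the labels, destroys recovery. In particular, recovery is not determined by $\alpha$, $\kappa$ and the limiting spectral distribution.

**Remark 1 (Comparison with [1]).** The Gaussian failure theorem in [1, Sec. V-B] assumes $Xw\ge0$. For a fixed $w$, this event has probability $2^{-n}$. Theorem 1 shows that the broader informal claim, failure whenever $n<2d$, does not hold for fixed $w$.

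A proposition in the same section asserts almost sure recovery for all $d<n<2d$ unless $Xw\ge0$. Theorem 3(b) contradicts it when $n/d$ is close to one. Its proof passes from $0\preceq A\preceq B$ to $A^2\preceq B^2$, which is not valid in general. The same step appears in the proof of Gaussian recovery for $n>2d$. Theorem 1 supplies a proof of that recovery conclusion and extends it to $n>4d/3$.

### C. Noisy labels

For normalized networks, [1] gives a sufficient range of weight decay in which the solution stays linear under noise. For problem (2) with small noise, we can locate the lower end of this range exactly.

**Theorem 4.** *Assume the proportional regime, a spectrum with outliers, and $\alpha>\alpha_*$. Let $y=Xw+z$, where $z\sim\mathcal N(0,\nu^2I_n)$ is independent of $X$ and $0<\nu\to0$. Define*
$$\beta_*=\frac{\nu\,(n-d)}{\sqrt{3(\alpha-\alpha_*)}},$$
*and suppose that $\beta/\beta_*\to b\in(0,\infty)$.*

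*If $b>1$, then w.h.p. every minimizer of (2) has no nonzero ReLU neuron, and $\|a_0u_0-w\|=O_P(\nu)$. If $b<1$, then w.h.p. no minimizer is a linear function.*

The weight decay needed per unit of noise diverges as $\alpha$ decreases to $\alpha_*$.

### D. Whitened data

Normalizing before the ReLU amounts to replacing $X$ by an orthonormal basis of its column space [1, Sec. V-B]. This case has an elementary exact answer, which shows where the ratio $2$ does belong.

**Proposition 3.** *Let $X$ be any matrix with $X^TX=I_d$. Recovery of $w$ succeeds if and only if $Xw$ has both a positive and a negative entry. If $X$ is Haar distributed, all unit vectors $w$ are recovered simultaneously with probability*
$$1-2^{1-n}\sum_{k=0}^{d-1}\binom{n-1}{k}.$$

*Proof.* Here $\lambda=Xw$ is a unit vector. For $\|u\|\le1$ we have $|\lambda^T(Xu)_+|\le\|(Xu)_+\|\le1$, and equality throughout forces $Xw=\pm(Xu)_+$. Hence $N(\lambda)<1$ if $Xw$ takes both signs. Otherwise one of $(x^Tw)_+$ and $-(-x^Tw)_+$ interpolates at cost one, so recovery does not succeed.

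Simultaneous recovery therefore holds exactly when no $w\ne0$ satisfies $Xw\ge0$. The column space of $X$ has the same law as that of a standard Gaussian matrix, so Wendel's theorem [12] gives the stated probability. ∎

The constant $7.613$ for uniform recovery from Haar data in [1] can thus be lowered to $2$ and no further. For fixed $w$, normalization lowers the threshold from $n_*$ to $d$, whatever the covariance.

## VI. Conclusion

For spectra with outliers, a wide ReLU network needs asymptotically $\frac13\operatorname{tr}(\Sigma)\,w^T\Sigma^{-1}w$ more samples than least squares to recover a linear model. No Gaussian design of diverging effective rank needs more.

We have not determined the threshold for bounded spectra. For $\Sigma=I$ we only confine the transition to a compact subinterval of $(1,4/3)$. Spectra with a bounded number of outliers also remain open. All our results concern global minimizers, not the path of a training algorithm.

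## Appendix A. Proofs in Section III

### Proof of Lemma 1

Write $w_0=a_0u_0$ and $\mathcal C=\sum_{j\ge1}|a_j|\|u_j\|$. By rescaling each neuron and using the AM–GM inequality, we may replace the weight decay penalty by the *cost* $\|w_0\|+\mathcal C$. The output vector $F=(f(x_i))_{i\le n}$ satisfies
$$\ell^TF\le\|X^T\ell\|\,\|w_0\|+N(\ell)\,\mathcal C.\tag{3}$$

(a) Since $X^T\lambda=w$, every interpolant has $1\le\|w_0\|+N(\lambda)\mathcal C$. If its cost is at most one, then $\mathcal C=0$. It follows that $Xw_0=Xw$, and so $w_0=w$.

(b) Let $\mathcal K$ be the convex hull of the vectors $Xu$ and $\pm(Xu)_+$ with $\|u\|\le1$. This set is compact and symmetric. By Carathéodory's theorem and $m\ge n+1$, the value $V$ is the gauge of $\mathcal K$ at $Xw$. The support function of $\mathcal K$ is $\max\{\|X^T\ell\|,N(\ell)\}$. Norm duality on the span of $\mathcal K$ gives the claim.

(c) A minimizer $f$ is $V$-Lipschitz. Gaussian integration by parts gives
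$$\mathbb E\big[(x^Tw-f(x))\,x^T\Sigma^{-1}w\big]=1-w^T\mathbb E\nabla f(x)\ge1-V.$$
Now apply Cauchy–Schwarz, using $\mathbb E(x^T\Sigma^{-1}w)^2=w^T\Sigma^{-1}w$.

(d) The vector $\hat w$ is unique. Its optimality gives $\|X^T\ell\|\le1$ and $\ell^TX\hat w=\|\hat w\|$. By convexity,
$$\tfrac12\|y-F\|^2\ge\tfrac12\|y-X\hat w\|^2-\beta\,\ell^T(F-X\hat w).$$
Together with (3), this shows that the objective of any network is at least that of $\hat w$ plus $\beta(1-N(\ell))\mathcal C$. The first claim follows.

If $N(\ell)>1$, adding a small multiple of a maximizing neuron, with the appropriate sign, strictly improves on $\hat w$. A network computing a linear function $x^Tv$ has cost at least its Lipschitz constant $\|v\|$. It therefore cannot improve on $\hat w$, and is not a minimizer. ∎

## Appendix B. Proofs in Section IV

We use the following standard facts [13], [14].

**(F1)** An invariant unit vector $\mu$ is uniform on the sphere. Hence $\|\mu_i\|_{L^p}\le C_pn^{-1/2}$ for each fixed $p$.

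**(F2)** By moment equivalence for quadratic Gaussian polynomials,
$$\big\|x_i^Tx_l-\tau\,\mathbb I(i=l)\big\|_{L^p}\le C_p(\operatorname{tr}\Sigma^2)^{1/2}.$$

**(F3)** For a fixed index set $I$, with probability at least $1-e^{-t^2/2}$,
$$\|X_I\|\le\sqrt\tau+\sqrt{\sigma_1}\big(\sqrt{|I|}+t\big).$$
With the same probability bound, the least singular value of $X$ is at least $\sqrt{\sigma_d}(\sqrt n-\sqrt d-t)$.

**(F4)** (Gordon's inequality.) Let $Z\in\mathbb R^{n\times d}$ and $g\in\mathbb R^n$ be standard Gaussian, and let $T$ be a closed set of unit vectors in $\mathbb R^n$. With probability at least $1-e^{-t^2/2}$,
$$\min_{\ell\in T}\|Z^T\ell\|\ge\sqrt{d-1}-\mathbb E\max_{\ell\in T}g^T\ell-t .$$

We combine (F1) and (F2) only through Hölder's inequality, so no independence between $\mu$ and $X$ is needed.

### A. Proof of Proposition 1

*Symmetrization.* Since $2t_+=t+|t|$ and the unit ball is symmetric,
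$$2N(\ell)=\max_\pm\Psi_\pm,\qquad\Psi_\pm=\max_{\|u\|\le1}\big[\ell^TXu\pm\ell^T|Xu|\big].$$
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of $(X,\ell)$. Define
$$\Phi(\varepsilon)=\max_{\|u\|\le1}\Big[\ell^TXu+\sum_i\varepsilon_i\ell_i|x_i^Tu|\Big].\tag{4}$$
The substitution $(x_i,\ell_i)\mapsto(\varepsilon_ix_i,\varepsilon_i\ell_i)$ preserves the law of $(X,\ell)$ and turns $\Psi_\pm$ into $\Phi(\pm\varepsilon)$. Thus each of the pairs $(\Psi_\pm,\|\ell\|)$ has the law of $(\Phi,\|\ell\|)$. It suffices to bound $\Phi$.

*Contraction.* Let $g$ and $t$ be bounded functions of $u$, let $\phi$ be 1-Lipschitz, and let $\varepsilon_1$ be a uniform sign. Then
$$\begin{aligned}\mathbb E\sup_u[g(u)+\varepsilon_1\phi(t(u))]&\le\tfrac12\sup_{u,u'}\big[g(u)+g(u')+|t(u)-t(u')|\big]\\&=\mathbb E\sup_u[g(u)+\varepsilon_1t(u)].\end{aligned}\tag{5}$$
Apply this to one index at a time, with $t(u)=\ell_ix_i^Tu$ and $\phi(t)=\operatorname{sign}(\ell_i)|t|$. We obtain
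$$\mathbb E_\varepsilon\Phi\le\mathbb E_\varepsilon\Big\|X^T\ell+\sum_i\varepsilon_i\ell_ix_i\Big\|\le\Big(1+\sum_i\ell_i^2\|x_i\|^2\Big)^{1/2}.$$
Put $\mu=\ell/\|\ell\|$. Since $\operatorname{tr}\Sigma^2\le\sigma_1\tau=o(\tau^2)$, facts (F1) and (F2) give
$$\mathbb E\sum_i\mu_i^2\,\big|\|x_i\|^2-\tau\big|\le C(\operatorname{tr}\Sigma^2)^{1/2}=o(\tau).\tag{6}$$
Hence $\sum_i\ell_i^2\|x_i\|^2=\tau\|\ell\|^2+o_P(1)$.

*Concentration.* Let $u^*$ attain the maximum in (4). Resampling $\varepsilon_i$ lowers $\Phi$ by at most $2|\ell_ix_i^Tu^*|$. The one-sided Efron–Stein inequality [15] therefore gives
$$\operatorname{Var}_\varepsilon\Phi\le4\|\ell\|^2\,\|\operatorname{diag}(\mu)X\|^2 .$$
Bounding the operator norm of the Gram matrix by its Frobenius norm,
$$\mathbb E\|\operatorname{diag}(\mu)X\|^4\le\mathbb E\sum_{i,l}\mu_i^2\mu_l^2(x_i^Tx_l)^2\le C\Big(\operatorname{tr}\Sigma^2+\frac{\tau^2}n\Big)=o(\tau^2).$$
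Thus $\operatorname{Var}_\varepsilon\Phi=o_P(1)$, and Chebyshev's inequality yields
$$\Phi=\mathbb E_\varepsilon\Phi+o_P(1).\tag{7}$$
This completes the proof. ∎

### B. Proof of Lemma 2

Write $X=Z\Sigma^{1/2}$. The image of the unit ball under $\Sigma^{1/2}$ contains the ball of radius $\sqrt{\sigma_d}$, so we may assume $X=Z$. We may also assume $\|\ell\|=1$. The identities $t=t_+-(-t)_+$ and $|t|=t_++(-t)_+$ give
$$\|Z^T\ell\|\le2N(\ell),\qquad\big|\ell^T|Zu|\big|\le2N(\ell)\|u\|.\tag{8}$$
Put $\vartheta=1/(100A)$.

*Case 1: $\|\ell\|_1\le\vartheta\sqrt n$.* Let $T$ be the set of such unit vectors. Split the entries of a standard Gaussian vector $g$ at magnitude $\vartheta^{-1/2}$. Since $\mathbb E g_1^2\,\mathbb I(g_1^2>1/\vartheta)\le3\vartheta$,
$$\mathbb E\max_{\ell\in T}g^T\ell\le\sqrt{\vartheta n}+\sqrt{3\vartheta n}\le0.3\sqrt d .$$
By (F4), w.h.p. $\|Z^T\ell\|\ge\sqrt d/2$ on $T$. By (8), $N(\ell)\ge\sqrt d/4$ on $T$.

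*Case 2: $\|\ell\|_1>\vartheta\sqrt n$.* Let $z_i$ be the rows of $Z$, and set
$$\hat z_i=\frac{z_i}{\|z_i\|},\qquad Q_i=\hat z_i\hat z_i^T-\frac Id,\qquad\Gamma_{il}=\operatorname{tr}(Q_iQ_l)=(\hat z_i^T\hat z_l)^2-\frac1d .$$

We first show that $\|\Gamma-I\|=o_P(1)$. The diagonal entries equal $1-1/d$. Let $\Gamma_0$ be the off-diagonal part, and expand $\mathbb E\operatorname{tr}\Gamma_0^4$.

- At most $2n^3$ nonzero terms have a repeated index. Each is $O(d^{-4})$ by Hölder's inequality.
- The $Q_i$ are centered and independent. Their covariance is $\frac2{d(d+2)}$ times the identity on the space of traceless symmetric matrices. A term with four distinct indices is the trace of the fourth power of this covariance, which is $O(d^{-6})$.

Hence $\mathbb E\operatorname{tr}\Gamma_0^4=O(1/d)$, which proves the claim.

Choose signs $s_i$ with $s_i\ell_i=|\ell_i|$, and put $W=\sum_is_iQ_i$. By (F3) and $\max_i|\|z_i\|/\sqrt d-1|\to0$, w.h.p. every choice of signs satisfies
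$$\|W\|\le\Big\|\sum_i\hat z_i\hat z_i^T\Big\|+\frac nd\le L:=2(1+\sqrt A)^2+A .$$
Conditionally on $Z$, draw
$$u^\pm\sim\mathcal N\Big(0,\ \frac1d\Big(I\pm\frac W{2L}\Big)\Big).$$
Since $W$ is traceless, $\mathbb E\|u^\pm\|\le1$. Also $\hat z_i^TW\hat z_i=(\Gamma s)_i\in[-L,L]$. Therefore
$$r_i:=\mathbb E|z_i^Tu^+|-\mathbb E|z_i^Tu^-|=\frac{\|z_i\|}{\sqrt d}\,\varphi\big((\Gamma s)_i\big),$$
where
$$\varphi(t)=\sqrt{2/\pi}\,\Big(\sqrt{1+t/(2L)}-\sqrt{1-t/(2L)}\Big).$$
The function $\varphi$ is odd and Lipschitz on $[-L,L]$, and $\|\Gamma s-s\|\le\|\Gamma-I\|\sqrt n$. It follows that $\|r-\varphi(1)s\|=o_P(\sqrt n)$, uniformly in $s$. By (8),
$$4N(\ell)\ge\ell^Tr\ge\varphi(1)\|\ell\|_1-o_P(\sqrt n)\ge\big(\varphi(1)\vartheta-o_P(1)\big)\sqrt n .$$
The lemma holds with $\gamma_A=\min\{1/4,\ \varphi(1)\vartheta/8\}$. ∎

### C. Proof of Proposition 2

We construct a network without skip connection, of cost at most $1+o_P(1)$, whose output vector $F$ satisfies
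$$\big\|2F-\cos\theta\,Xw-\sin\theta\,\sqrt d\,\mu\big\|=o_P(\sqrt d).\tag{9}$$
This suffices. By (3), $2\ell^TF\le(2+o_P(1))N(\ell)$. The error in (9) contributes at most $o_P(\sqrt d)\|\ell\|$, which is $o_P(1)N(\ell)$ by Lemma 2.

*Step 1: gates and weights.* Rotate the input space so that $\Sigma=\operatorname{diag}(\sigma_j)$. Let $K$ be the largest $k$ with $\sigma_k\ge k$. The spectrum has outliers, so $K\to\infty$. Put $B=\log K$.

Let $\bar X$ be obtained from $X$ by setting to zero every column with $\sigma_j>B$. Its rows have a covariance $\bar\Sigma$ satisfying
$$\operatorname{tr}\bar\Sigma=d-o(d),\qquad\operatorname{tr}\bar\Sigma^2\le Bd,$$
where the first relation follows from condition 3. For $j\le K$, define
$$S_j=\operatorname{diag}(\operatorname{sign}(Xe_j)),\qquad v_j=d^{-1/2}\bar X^TS_j\mu,\qquad H_j=S_j\bar X\bar X^TS_j,$$
and let $H=K^{-1}\sum_{j\le K}H_j$. Since $Xv_j=\bar Xv_j$,
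$$S_jXv_j=d^{-1/2}H_j\mu,\qquad\|v_j\|^2=d^{-1}\mu^TH_j\mu.\tag{10}$$
For $j\le K$ we have $\sigma_j\ge K>B$. The diagonal entries of $S_1,\dots,S_K$ are therefore independent uniform signs, independent of $\bar X$.

*Step 2: moments.* Changing the sign of a row of $X$ leaves every $H_j$ unchanged. By invariance, the joint law of $(H_1,\dots,H_K,\mu)$ is thus unchanged when the entries of $\mu$ are multiplied by independent uniform signs. Averaging over these signs gives
$$\mathbb E\|(H-dI)\mu\|^2=\sum_{i,l}\mathbb E\big[(H-dI)_{il}^2\,\mu_l^2\big].$$
For $i\ne l$, the entry $H_{il}$ is $\bar x_i^T\bar x_l$ times an independent average of $K$ independent signs. Applying (F2) to $\bar\Sigma$,
$$\|H_{il}\|_{L^4}\le C\sqrt{Bd/K},\qquad\|H_{ii}-d\|_{L^4}\le o(d)+C\sqrt{Bd}=o(d).$$
By (F1) and Hölder's inequality,
$$\mathbb E\|(H-dI)\mu\|^2\le o(d^2)+CnBd/K=o(d^2).$$
With (10), this gives
$$\Big\|\frac1K\sum_jS_jXv_j-\sqrt d\,\mu\Big\|=o_P(\sqrt d),\qquad\frac1K\sum_j\|v_j\|^2=1+o_P(1).\tag{11}$$
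The same sign averaging, followed by Khintchine's and Minkowski's inequalities, gives
$$\mathbb E(x_i^Tv_j)^4\le\frac3{d^2}\,\mathbb E\Big(\sum_l(\bar x_i^T\bar x_l)^2\mu_l^2\Big)^2\le\frac C{d^2}\Big(\frac{d^2}n+Bd\Big)^2\le CB^2.\tag{12}$$

*Step 3: the network.* For $j\le K$ and $\eta=\pm1$, set
$$h_{j\eta}=\eta K^{-1/4}e_j,\qquad p_{j\eta}=\cos\theta\,w+\eta\sin\theta\,v_j .$$
Define
$$F=\frac1{4K}\sum_{j,\eta}\Big[\big(X(h_{j\eta}+p_{j\eta})\big)_+-\big(X(h_{j\eta}-p_{j\eta})\big)_+\Big].$$
The cross terms in $\|p_{j\eta}\|^2$ cancel when summed over $\eta$. By Cauchy–Schwarz and (11), the cost of this network is at most
$$K^{-1/4}+\frac1{2K}\sum_{j,\eta}\|p_{j\eta}\|\le K^{-1/4}+\Big(\cos^2\theta+\frac{\sin^2\theta}K\sum_j\|v_j\|^2\Big)^{1/2}=1+o_P(1).$$

*Step 4: each pair of neurons acts as a gate.* For real $a$ and $t$,
$$\big|(a+t)_+-(a-t)_+-2t\,\mathbb I(a>0)\big|\le2|t|\,\mathbb I(|t|\ge|a|).$$
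Take $a=x_i^Th_{j\eta}$ and $t=x_i^Tp_{j\eta}$. The variable $a$ is a centered Gaussian with standard deviation at least $K^{1/4}$. By (12) and $w^T\Sigma w\le C_0$, we have $\mathbb Et^4\le CB^2$. Hence
$$P(|t|\ge|a|)\le P(|a|\le K^{1/8})+P(|t|\ge K^{1/8})\le K^{-1/8}+CB^2K^{-1/2}.$$
Since $B=\log K$, Cauchy–Schwarz gives $\mathbb E[t^2\,\mathbb I(|t|\ge|a|)]=o(1)$, uniformly in $i,j,\eta$.

The $(j,\eta)$ bracket in $F$ therefore equals $(I+\eta S_j)Xp_{j\eta}$ up to an error of expected norm $o(\sqrt d)$. Moreover,
$$\sum_{\eta=\pm1}(I+\eta S_j)Xp_{j\eta}=2\cos\theta\,Xw+2\sin\theta\,S_jXv_j .$$
Averaging over $j$ and using (11) proves (9). ∎

## Appendix C. Proofs in Section V

By the inverse Wishart identity [16],
$$\|\lambda\|^2=w^T(X^TX)^{-1}w\ \overset{\text{law}}=\ \frac{w^T\Sigma^{-1}w}{\chi^2_{n-d+1}}.\tag{13}$$
In the proportional regime, (13) and (F3) give
$$d\|\lambda\|^2\to R:=\frac\kappa{\alpha-1},\qquad\|X^\dagger\|\le\frac C{\sqrt d}\ \text{ w.h.p.}\tag{14}$$
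Note that $\alpha<\alpha_*$ is equivalent to $R>3$.

### A. Proof of Theorem 1

We have $\tau\,w^T\Sigma^{-1}w\ge\tau/\sigma_1\to\infty$, so $n-d\to\infty$. By (13), $\tau\|\lambda\|^2\le3/(1+\delta)+o_P(1)$. Proposition 1 gives $N(\lambda)<1$ w.h.p., and Lemma 1(a) applies. ∎

### B. Proof of Theorem 2

Success follows from Theorem 1. Suppose now that $R>3$.

Let $\ell$ attain the maximum in Lemma 1(b), and put
$$w'=X^T\ell,\qquad\Delta=\sqrt{1-V},\qquad\mu=\lambda/\|\lambda\|.$$
Since $w^Tw'=V$ and $\|w'\|\le1$, we have $\|w'-w\|\le\sqrt2\,\Delta$. The projection of $\ell$ onto the column space of $X$ is $\lambda+(X^\dagger)^T(w'-w)$, and $\mu$ lies in that space. By (14), w.h.p.,
$$\sqrt d\,\mu^T\ell\ge\sqrt R-C\Delta-o_P(1).\tag{15}$$
Apply Proposition 2 with $\tan\theta=\sqrt R$. Since $N(\ell)\le1$,
$$\cos\theta\,(1-\Delta^2)+\sin\theta\,(\sqrt R-C\Delta)\le2+o_P(1).$$
Using $\Delta\le1$ and $\cos\theta+\sqrt R\sin\theta=\sqrt{1+R}$, we get
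$$(C+1)\Delta\ge\sqrt{1+R}-2-o_P(1).$$
The right side has a positive limit, so w.h.p. $V$ is bounded away from one. Lemma 1(c) bounds the test error from below. ∎

### C. Proof of Theorem 3

**Part (b).** Inequality (15) does not use outliers. For $\Sigma=I$ and $\alpha<2$, Lemma 2 gives $\sqrt d\,\|\ell\|\le1/\gamma_2$ w.h.p. for the dual maximizer $\ell$. Hence
$$C\Delta\ge(\alpha-1)^{-1/2}-1/\gamma_2-o_P(1).$$
The right side has a positive limit when $\alpha<1+\gamma_2^2$. Conclude by Lemma 1(c).

**Part (a).** Theorem 1 covers $R<3$, so assume $3\le R\le4$. Constants in this proof depend only on $B_0$ and $\kappa$. We improve the contraction step on the samples with the largest multipliers.

Let $\mu=\lambda/\|\lambda\|$, fix a large constant $M$, and put $I=\{i:|\mu_i|>M/\sqrt n\}$. With $G\sim\mathcal N(0,1)$, uniformity of $\mu$ gives
$$|I|/n\to p:=P(|G|>M),\qquad\|\mu_I\|^2\to q:=\mathbb E\,G^2\,\mathbb I(|G|>M)\ge M^2p.$$
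Consider $\Phi$ from (4) with $\ell=\lambda$, and define
$$\xi=w+\sum_{l\notin I}\varepsilon_l\lambda_lx_l,\qquad J=\{i\in I:\varepsilon_i\lambda_i>0\}.$$
Apply (5) only to the indices outside $I$. Inside $I$, discard the negative terms and use Cauchy–Schwarz on the rest. This gives
$$\mathbb E_\varepsilon\Phi\le\mathbb E_\varepsilon\max_{\|u\|\le1}\big[\xi^Tu+\|\lambda_J\|\|X_Ju\|\big]=\mathbb E_\varepsilon\max_{\|v\|\le1}\big\|\xi+\|\lambda_J\|X_J^Tv\big\|.$$
The square of the last maximum is at most
$$\|\xi\|^2+2\|\lambda_J\|\|X_J\xi\|+\|\lambda_J\|^2\|X_I\|^2.$$
Given $X$, the set $J$ is a uniformly random subset of $I$, independent of $\xi$. Cauchy–Schwarz now yields
$$(\mathbb E_\varepsilon\Phi)^2\le\mathbb E_\varepsilon\|\xi\|^2+\|\lambda_I\|\big(\mathbb E_\varepsilon\|X_I\xi\|^2\big)^{1/2}+\tfrac12\|\lambda_I\|^2\|X_I\|^2.\tag{16}$$

*First term.* It equals $1+\sum_{l\notin I}\lambda_l^2\|x_l\|^2$. By (6) and (14), it converges to $1+R(1-q)$.

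*Second term.* We have
$$\mathbb E_\varepsilon\|X_I\xi\|^2=\|X_Iw\|^2+\sum_{i\in I}\sum_{l\notin I}\lambda_l^2(x_i^Tx_l)^2 .$$
Since $\mu^TXw=1/\|\lambda\|$, we can write $Xw=\mu/\|\lambda\|+\rho\,\zeta$, where $\zeta$ is a unit vector orthogonal to $\mu$. W.h.p., $\rho^2\le\|Xw\|^2\le2B_0n$. By rotation invariance, $(\mu,\zeta)$ is a uniformly random orthonormal pair, so $\|\zeta_I\|^2\to p$. Therefore
$$\|\lambda_I\|\|X_Iw\|\le q+C\sqrt{pq}+o_P(1).$$

For the double sum, condition on $x_i$. The variables $x_i^Tx_l$ with $l\ne i$ are then independent $\mathcal N(0,x_i^T\Sigma x_i)$. The sum of their fourth powers exceeds $4n(x_i^T\Sigma x_i)^2$ with probability $O(n^{-2})$, by Markov's inequality for the fourth central moment. W.h.p. we also have $\max_ix_i^T\Sigma x_i\le2B_0d$ and $\sum_l\mu_l^4\le4/n$. By a union bound and Cauchy–Schwarz, w.h.p.
$$\sum_{l\ne i}\mu_l^2(x_i^Tx_l)^2\le8B_0d\qquad\text{for all }i.$$
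The double sum is thus at most $8B_0d\|\lambda\|^2|I|$. Since $\sqrt{pq}\le q/M$, the second term of (16) is at most $q+Cq/M+o_P(1)$.

*Third term.* Put $k=\lceil2pn\rceil$, so that $|I|\le k$ w.h.p. Apply (F3) with $t=2\sqrt{k\log(en/k)}$ and take a union bound over all sets of $k$ rows. W.h.p.,
$$\|X_I\|\le\sqrt d+3\sqrt{B_0k\log(en/k)}.$$
The third term is therefore at most $q(R/2+\omega_M)+o_P(1)$, where $\omega_M\to0$ as $M\to\infty$, uniformly for $R\in[3,4]$.

*Conclusion.* Adding the three bounds gives
$$(\mathbb E_\varepsilon\Phi)^2\le1+R-q\Big(\frac R2-1-\frac CM-\omega_M\Big)+o_P(1).$$
Fix $M$ so large that $C/M+\omega_M\le1/4$. By (7) and the symmetrization in Proposition 1,
$$4N(\lambda)^2\le1+R-q/4+o_P(1).$$
Hence $N(\lambda)<1$ w.h.p. whenever $R<3+q/4$. Lemma 1(a) proves the claim with $\delta=q/4$. ∎

### D. Proof of Theorem 4

Take $\hat w$ and $\ell$ as in Lemma 1(d), and put $w'=X^T\ell$, so that $\|w'\|\le1$. The vector $\ell$ is invariant, because replacing $(X,z)$ by $(OX,Oz)$ leaves $\hat w$ unchanged. We have
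$$\hat w-w=X^\dagger z-\beta(X^TX)^{-1}w'.$$
By (14) and $\beta=O(\nu d)$, this vector has norm $O_P(\nu)$. In particular, w.h.p. $\hat w\ne0$ and $w'=\hat w/\|\hat w\|$. Hence $\|w'-w\|\to0$.

Let $P$ be the projection onto the orthogonal complement of the column space of $X$. Then
$$\ell=(X^\dagger)^Tw'+Pz/\beta$$
is an orthogonal decomposition, and $\|Pz\|^2$ has the law of $\nu^2\chi^2_{n-d}$. Therefore
$$d\|\ell\|^2\to R':=R+\frac{3(\alpha-\alpha_*)}{b^2(\alpha-1)}=R+\frac{3-R}{b^2}.$$

Proposition 1 gives $2N(\ell)\le\sqrt{1+R'}+o_P(1)$. Proposition 2, with $\mu=\ell/\|\ell\|$ and $\tan\theta=\sqrt{R'}$, gives the reverse inequality. Thus $N(\ell)\to\frac12\sqrt{1+R'}$.

Since $R<3$, this limit is below one when $b>1$ and above one when $b<1$. Lemma 1(d) completes the proof. ∎
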